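# The Price of Not Having a Clock in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

Fixed booking limits, nested or not, base their decisions on past sales and never consult the time. We ask how well any such *clock-free* policy can do in quantity-based network revenue management if it may otherwise remember, randomize, and re-solve without restriction. For independent Poisson arrivals and every network, degenerate or not, we show that the smallest gap to the hindsight optimum is $(\gamma+o(1))\sqrt k$, where $k$ is the problem size and $\gamma$ is explicit. When the fluid model has unique bid prices, $\gamma$ is a sum of newsvendor losses, one per class, divided by the square root of the rate of the events that the policy observes (all requests, or sales only). The constant is approached by a policy that thins demand, re-solves once when a counter reaches a threshold, and then uses partitioned booking limits. For policies that observe all requests, the upper bound extends to independent renewal arrivals with finite variance, and the lower bound extends to those that also have finite Fisher information. The two bounds agree for gamma interarrival times. We also characterize the networks in which $\gamma$ vanishes.

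*Key words:* revenue management; booking limits; admission control; diffusion limit; convolution theorem

## 1. Introduction

This paper concerns a seller who allocates fixed stocks of several resources to requests that arrive at random before a deadline. Each request belongs to a class, which determines its fare and its resource needs, and it must be accepted or refused at once. A policy is judged by its *gap*, the expected amount by which its revenue falls short of the best allocation in hindsight. Capacities and expected demands are both proportional to a large parameter $k$.

Reiman and Wang [14] call a policy optimal on the diffusion scale if its gap is $o(\sqrt k)$. They obtain such a policy by re-solving a linear program (LP) once, shortly before the deadline. They also show that no fixed booking limit is optimal on this scale in a two-class example, unless the high-fare stream is deterministic. They conjecture that the failure is much more general, and they attribute it to the absence of re-solving.

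Booking limits also lack a clock. This suggests a question that does not appear to have been studied: *what is the smallest gap of a policy that may re-solve as often as it likes, but knows only the order of past events and not their times?*

We answer it for two kinds of policy. A *request-based* policy sees the sequence of all requests. A *sales-based* policy, like a booking limit, sees only the sequence of sales. Suppose that arrivals are independent Poisson and that the fluid LP has unique bid prices. Let class $j$ have rate $\lambda_j$, fare $r_j$, and total bid price $c_j$. Then the smallest gap is

$$
\sqrt{\frac kI}\sum_{j:\,0<c_j<r_j}\lambda_jr_j\,\varphi\big(\Phi^{-1}(c_j/r_j)\big)+o(\sqrt k), \tag{1}
$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. For request-based policies, $I$ is the total arrival rate. For sales-based policies, it is the largest total sales rate of an optimal fluid solution. We also find the constant when the bid prices are not unique.

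Formula (1) has three consequences. First, when the sum is nonempty, no amount of re-solving gives diffusion-scale optimality without a clock. Second, booking limits can be far from the best use of their own information: in the example of [14], a sales-based policy can have a gap that is smaller by an arbitrarily large factor. Third, it pays to observe requests that will never be accepted, because they help the seller tell the time.

The reason for (1) is that a seller who knows the order of events can correct every fluctuation in demand except one. She cannot detect that all classes have arrived slightly faster, or slightly slower, than expected. The lower bound makes this precise through the convolution theorem of asymptotic statistics. The remaining uncertainty moves all classes together, so pooling capacity is of no help against it, and partitioned limits suffice in the final phase.

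Section 2 gives the model and discusses earlier work. Section 3 states the results and proves the lower bounds. Section 4 constructs the policy, and §5 evaluates the constants in examples. Two lemmas are proved in the appendix.

## 2. Model formulation and previous work

### 2.1. Notation and the hindsight optimum

There are $J$ classes and $L$ resources. Class $j$ pays $r_j>0$ and consumes a nonzero vector $A_j\ge0$, the $j$th column of a matrix $A$. In the $k$th problem, the horizon is $[0,k]$ and the capacity vector is $kC$, where every $C_l>0$.

The request counts $\Lambda_j(t)$ are independent renewal processes. The interarrival times $\xi_{j,i}$ are positive, with mean $1/\lambda_j$ and finite variance. Simultaneous requests are presented in order of class index. Put

$$\sigma_j^2=\lambda_j^3\operatorname{Var}\xi_{j,1},\qquad \Sigma=\operatorname{diag}(\sigma_j^2).$$

The process $t\mapsto(\Lambda(kt)-kt\lambda)/\sqrt k$ satisfies a functional central limit theorem (FCLT), with a Brownian limit of covariance $\Sigma$. Its supremum norm on $[0,1]$ is bounded in $L^2$, uniformly in $k$ [14, proof of Lemma 3.1]. We write $\beta_k$ for its value at $t=1$.

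Let $z(t)$ be the vector of sales by time $t$. The revenue is $R^k=r\cdot z(k)$, and the hindsight revenue is

$$\bar R^k=\max\{r\cdot x: Ax\le kC,\ 0\le x\le\Lambda(k)\}.$$

The gap is $E[\bar R^k-R^k]$.

The fluid LP is $V=\max\{r\cdot x:Ax\le C,\ 0\le x\le\lambda\}$. Let $\mathcal X$ be its optimal set, and let

$$S=\max_{X\in\mathcal X}\sum_jX_j>0.$$

For bid prices $\mu\ge0$, define

$$c_j(\mu)=\mu\cdot A_j,\qquad g_j(\mu)=(r_j-c_j(\mu))^+,\qquad f(\mu)=\mu\cdot C+\lambda\cdot g(\mu).$$

By duality, $V=\min_{\mu\ge0}f(\mu)$. The set $M$ of minimizers is a polytope. It is a single point for all $C$ outside finitely many hyperplanes.

Let $G=\{j:g_j(\mu)>0\text{ for some }\mu\in M\}$. By complementary slackness, for all $X\in\mathcal X$ and $\mu\in M$,

$$
\begin{aligned}
&j\in G:&& X_j=\lambda_j\ \text{ and }\ c_j(\mu)\le r_j;\\
&j\notin G:&& c_j(\mu)\ge r_j,\ \text{ with equality if }X_j>0.
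\end{aligned}\tag{2}
$$

A subscript $G$ restricts a vector or matrix to these classes. The symbol $\kappa$ denotes constants that depend only on the fixed data and may change from line to line.

### 2.2. Clock-free policies

A policy may depend on $k$, on all the problem data, and on an independent random seed. It must respect the capacities on every sequence of requests.

A policy is **request-based** if its decision on the $n$th request is a function of the seed and the classes of the first $n$ requests.

It is **sales-based** if, at the start and after each sale, it chooses $u\in[0,1]^J$ as a function of the seed and the sequence of classes sold so far. Until the next sale, each class $j$ request is accepted independently with probability $u_j$.

Every sales-based policy is request-based. Fixed partitioned limits, standard and theft nesting, static bid prices, and controls that are any function of the remaining inventory are all sales-based. We write $\mathrm{Gap}^k_{\rm req}$ and $\mathrm{Gap}^k_{\rm sal}$ for the infima of the gap over the two families.

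### 2.3. Previous work

**2.3.1. Booking limits.** Littlewood's rule [13] sets a two-class limit by a newsvendor fractile. Partitioned limits can be set by a probabilistic program of the kind attributed in [14] to Wollmer [17]. Cooper [7] proves that LP-based limits are optimal on the fluid scale. Jasin and Kumar [10] show that re-solving does not in general improve the order of the loss of LP-based booking limits and bid prices. The negative results of [10, 14] concern particular forms of control and do not identify a best constant.

**2.3.2. Policies with a clock.** For Poisson or independent discrete-time arrivals, the gap of [14] has been reduced to $O(1)$. Jasin and Kumar [9] do so under nondegeneracy. Arlotto and Gurvich [2] remove that condition for one resource, and Bumpensanti and Wang [6] and Vera and Banerjee [16] remove it for networks. Li and Zhang [12] obtain a bounded gap with a first-order method. All these policies use the remaining time. Arlotto and Gurvich also prove a square-root lower bound for policies that use time but do not adapt to inventory, which is the restriction opposite to ours.

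**2.3.3. Random horizons.** With Poisson arrivals, a request-based policy faces a Poisson number of independent requests. The closest work is therefore that of Bai et al. [3] and Aouad and Ma [1]. They develop LP bounds for a random number of requests, together with policies whose relative loss vanishes. In the request-based Poisson case with unique bid prices, our lower bound could also be extracted from the LP of [3]. Banerjee and Freund [4] obtain bounded loss under an uncertain horizon when its end becomes known early enough. To our knowledge, these works do not determine the coefficient of $\sqrt k$, and they do not treat sales-only observation or renewal streams.

## 3. The asymptotic framework

### 3.1. The constant

Let $Z$ be standard normal. Put $\psi(q)=\varphi(\Phi^{-1}(q))$ for $0<q<1$, and $\psi(q)=0$ otherwise. On $[0,1]$, $\psi$ is continuous, strictly concave, and symmetric about $1/2$. The normal newsvendor formula states that, for scalars $r>0$, $c\in[0,r]$, and $s\ge0$,

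$$\sup_{y\in\mathbb R}\big\{rE\min(y,m+sZ)-cy\big\}=(r-c)m-rs\,\psi(c/r).\tag{3}$$

Define

$$\Psi(\mu)=\sum_j\lambda_jr_j\,\psi\big(c_j(\mu)/r_j\big).$$

Call $v\ge0$ *admissible* if $\Sigma_G-v\lambda_G\lambda_G^{\top}$ is positive semidefinite. In that case, let $D_v$ be a centered normal vector with this covariance, and set

$$B(v)=E\min_{\mu\in M}\big\{g_G(\mu)\cdot D_v-\sqrt v\,\Psi(\mu)\big\},\qquad \gamma(v)=B(0)-B(v).\tag{4}$$

One should think of $kv$ as the variance of the seller's error in estimating the time. The vector $D_v$ is the part of the demand fluctuation that she can see.

The function $\gamma$ is continuous on the closed interval of admissible values, and $\gamma(0)=0$. If $M=\{\mu\}$, then

$$\gamma(v)=\sqrt v\,\Psi(\mu).\tag{5}$$

**Lemma 3.1.** *(a) Let $t_k\to\infty$, and let $u$ be continuous with $u(\mu)\ge-\kappa(1+|\mu|)$. Then*
$$\inf_{\mu\ge0}\{t_k(f(\mu)-V)+u(\mu)\}\to\min_{\mu\in M}u(\mu).$$
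*(b) We have $|\bar R^k-kV|\le\kappa\sqrt k\,|\beta_k|$ and $E\bar R^k=kV+\sqrt k\,B(0)+o(\sqrt k)$.*

The proof is in the appendix.

### 3.2. Main results

**Theorem 3.1.** *If the arrivals are independent Poisson processes, then in every network*

$$\lim_{k\to\infty}\frac{\mathrm{Gap}^k_{\rm req}}{\sqrt k}=\gamma\Big(\frac1{\sum_j\lambda_j}\Big),\qquad \lim_{k\to\infty}\frac{\mathrm{Gap}^k_{\rm sal}}{\sqrt k}=\gamma\Big(\frac1S\Big).$$

Together with (5), this gives (1). For other renewal processes, a lower bound requires some regularity, as §5.3 shows.

**Assumption 3.1.** For each $j$, $\log\xi_{j,1}$ has an absolutely continuous density $p_j$ whose Fisher information $\mathcal I_j=\int(p_j')^2/p_j$ is finite.

Define

$$v_0=\Big(\sum_j\lambda_j\mathcal I_j\Big)^{-1},\qquad v_1=\Big(\sum_j\lambda_j^2/\sigma_j^2\Big)^{-1},$$

with $v_1=0$ if some $\sigma_j=0$.

**Theorem 3.2.** *For independent renewal arrivals with finite variance,*
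$$\limsup_{k\to\infty}\mathrm{Gap}^k_{\rm req}/\sqrt k\le\gamma(v_1).$$
*If Assumption 3.1 also holds, then*
$$\liminf_{k\to\infty}\mathrm{Gap}^k_{\rm req}/\sqrt k\ge\gamma(v_0).$$

For a gamma law of shape $a_j$, we have $\mathcal I_j=a_j$ and $\sigma_j^2=\lambda_j/a_j$. So $v_0=v_1$ when all the laws are gamma. Among renewal streams with given means and positive variances, gamma streams therefore have the largest asymptotic constant. The case $a_j=1$ is the first half of Theorem 3.1.

To describe when the constant vanishes, define

$$P=\{(g_j(\mu)/r_j)_{j\in G}:\mu\in M\}\subseteq[0,1]^G.$$

By (2), $g$ is affine on $M$, so $P$ is a polytope.

**Theorem 3.3.** *Suppose that every $\sigma_j>0$ and that $v>0$ is admissible. Then $\gamma(v)\ge0$. Equality holds if and only if the vertices of $P$ are $0$–$1$ vectors and form a set closed under coordinatewise maximum and minimum.*

For unique bid prices and smooth interarrival laws, we obtain a precise form of the conjecture in [14].

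**Corollary 3.1.** *Suppose that Assumption 3.1 holds and $M=\{\mu\}$. If some class has $0<c_j(\mu)<r_j$, then no request-based policy, and in particular no fixed booking limit policy, is optimal on the diffusion scale. Otherwise, suitable fixed partitioned limits are optimal on that scale.*

### 3.3. Diffusion-scale lower bounds

The next lemma is a form of Hájek's convolution theorem [8]. It says that a statistic that ignores the time scale is asymptotically independent of one normal component of demand.

**Lemma 3.2.** *For each $k$, let $\xi$ be a finite family of independent positive random variables, independent of a random element $U$. Suppose that they are drawn from finitely many fixed laws satisfying Assumption 3.1, with $\nu_mk+o(k)$ drawn from law $m$. Put $I=\sum_m\nu_m\mathcal I_m$, and suppose $I>0$. Let $\eta_k$ and $b_k$ be $\mathbb R^G$-valued functions of $(U,\xi)$ such that:*

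*(i) $\eta_k$ is uniformly bounded and is unchanged when $\xi$ is multiplied by a positive constant;*

*(ii) $b_k\Rightarrow N(0,\Sigma_G)$, and for every real $\theta$,*
$$b_k(U,e^{\theta/\sqrt k}\xi)-b_k(U,\xi)\to-\theta\lambda_G\quad\text{in probability.}$$

*Then $v=1/I$ is admissible, and along a subsequence*
$$(\eta_k,b_k)\Rightarrow(\eta,\ D_v+\sqrt v\,Z\lambda_G),$$
*where $Z$ is independent of $(\eta,D_v)$.*

The proof is in the appendix.

**Proof of the lower bounds in Theorems 3.1 and 3.2.** Take any sequence of policies of the relevant kind. Pass to a subsequence along which the gap divided by $\sqrt k$ converges to its lower limit, which we may assume finite. We may also assume $G\ne\varnothing$, since otherwise $\gamma\equiv0$. Fix $\epsilon>0$. A policy that does not observe time can be allowed to run beyond time $k$, and we do so.

*Step 1: Separating the order from the time scale.* We construct $(U,\xi)$ as in Lemma 3.2 and a random time $T$ with two properties.

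* **(P1)** The time $T$, the sales vector $y=z(T)$, and the request times of the classes in $G$ up to $T$ are functions of $(U,\xi)$. Multiplying $\xi$ by a constant multiplies these times by that constant and leaves $y$ unchanged.
* **(P2)** For every $\theta$, $\Pr(T>k+\theta\sqrt k)\to1$.

For a request-based policy, let $U$ be the seed. Let $\xi$ consist of the first $n_j=\lceil(1+\epsilon)k\lambda_j\rceil$ interarrival times of each class $j$, and set
$$T=\min_j\sum_{i\le n_j}\xi_{j,i}.$$
Scaling preserves the order of the requests up to $T$, which gives (P1). The law of large numbers gives (P2). Here $I=(1+\epsilon)/v_0$.

For a sales-based policy with Poisson arrivals, call a request an *event* if it is accepted or if its class is in $G$. Between events, the event rate is the positive constant
$$\rho=\sum_{j\in G}\lambda_j+\sum_{j\notin G}u_j\lambda_j.$$
Let $T$ be the time of event number $n=\lceil(1+\epsilon)kS\rceil$. Let $U$ consist of the seed and the class and outcome of each of the first $n$ events.

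Given the past, the waiting time for an event is exponential and is independent of that event's class and outcome. The $m$th waiting time is therefore $\xi_m/\rho_m$, where $\rho_m$ is a function of $U$ and the $\xi_m$ are independent unit exponentials, independent of $U$. This gives (P1), with $I=(1+\epsilon)S$.

To check (P2), note that $\bar R^k-R^k$ is nonnegative with mean $O(\sqrt k)$. Hence $r\cdot z(k)/k\to V$ in probability. Since $Az(k)\le kC$ and $0\le z(k)\le\Lambda(k)$, compactness shows that the distance from $z(k)/k$ to $\mathcal X$ tends to zero in probability. By (2), the number of events by time $k$ is then
$$\sum_{j\in G}\Lambda_j(k)+\sum_{j\notin G}z_j(k)\le kS+o_P(k).$$
Another $O(\sqrt k)$ units of time add only $O_P(\sqrt k)$ events. This proves (P2).

*Step 2: Comparison with booking limits.* We have $Ay\le kC$. On $\{T>k\}$ we also have $z_j(k)\le\min(y_j,\Lambda_j(k))$. So on this event, for every $\mu\in M$,

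$$
\begin{aligned}
R^k&\le\sum_jr_j\min(y_j,\Lambda_j(k))+\mu\cdot(kC-Ay)\\
&\le k\mu\cdot C+\sum_{j\in G}\big[r_j\min(y_j,\Lambda_j(k))-c_j(\mu)y_j\big].
\end{aligned}
$$

The second inequality uses (2). Put $\eta_k'=(y_G-k\lambda_G)/\sqrt k$ and

$$F(\eta,b)=\min_{\mu\in M}\sum_{j\in G}\big[r_j\min(\eta_j,b_j)-c_j(\mu)\eta_j\big].$$

Subtracting $kV=kf(\mu)$ gives $(R^k-kV)/\sqrt k\le F(\eta_k',\beta_{k,G})$.

Fix $K>0$, and obtain $\eta_k$ by projecting each coordinate of $\eta_k'$ onto $[-K,K]$. Each summand in $F$ is nondecreasing in $\eta_j$ below $b_j$ and nonincreasing above it. Thus the projection cannot decrease that summand when $|b_j|\le K$. Comparing a general $b_j$ with its own projection gives

$$\frac{R^k-kV}{\sqrt k}\le F(\eta_k,\beta_{k,G})+2\sum_{j\in G}r_j(|\beta_{k,j}|-K)^+\qquad\text{on }\{T>k\}.\tag{6}$$

On the complement, the left side is at most $\kappa|\beta_k|$ by Lemma 3.1(b). Because $\beta_k$ is bounded in $L^2$, (P2) shows that the expectation of (6) holds on the whole space with an error $o(1)$.

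*Step 3: Passing to the limit.* Set $b_k=(\Lambda_G(k\wedge T)-k\lambda_G)/\sqrt k$. It equals $\beta_{k,G}$ with probability tending to one. By (P1), (P2), and the FCLT,

$$b_k(U,e^{\theta/\sqrt k}\xi)=\frac{\Lambda_G\big((ke^{-\theta/\sqrt k})\wedge T\big)-k\lambda_G}{\sqrt k}=b_k(U,\xi)-\theta\lambda_G+o_P(1).$$

Lemma 3.2 applies with $v=1/I$. By uniform integrability, along a further subsequence,
$$EF(\eta_k,\beta_{k,G})\to EF(\eta,D_v+\sqrt vZ\lambda_G).$$

Condition on $(\eta,D_v)$, bound the expectation of the minimum by the minimum of the expectations, and apply (3) to each class. This shows that the last expectation is at most $B(v)$.

Letting $K\to\infty$ in (6) gives $\limsup(ER^k-kV)/\sqrt k\le B(1/I)$ along the subsequence chosen at the start. By Lemma 3.1(b), the normalized gap has limit at least $\gamma(1/I)$. Finally, let $\epsilon\downarrow0$. ∎

### 3.4. When the constant vanishes

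**Proof of Theorem 3.3.** Write $s=\sqrt v\lambda_G$ and $\langle b,p\rangle=\sum_{j\in G}r_jb_jp_j$. Define

$$H_1(d)=E\min_{p\in P}\langle d+Zs,p\rangle,\qquad H_0(d)=\min_{p\in P}\Big\{\langle d,p\rangle-\sum_{j\in G}r_js_j\psi(p_j)\Big\}.$$

Both functions are continuous, and $\gamma(v)=E[H_1(D_v)-H_0(D_v)]$.

If $Y\in[0,1]$ has mean $q$, then

$$E[ZY]\ge-\psi(q),\quad\text{with equality exactly when }Y=1\{\Phi(Z)<q\}\text{ a.s.}\tag{7}$$

For $0<q<1$, this follows from $(Z-\Phi^{-1}(q))(Y-1\{\Phi(Z)<q\})\ge0$. For $q\in\{0,1\}$ it is immediate.

Let $p^*(Z)$ be any measurable choice of minimizers in $H_1(d)$, and let $\bar p\in P$ be its mean. By (7),

$$H_1(d)\ge\langle d,\bar p\rangle-\sum_jr_js_j\psi(\bar p_j)\ge H_0(d).\tag{8}$$

Hence $\gamma(v)\ge0$.

*Sufficiency.* Suppose that the vertices have the stated form, and fix $p\in P$. Among random vertices $Y$ with mean $p$, choose one that maximizes $E(\sum_jY_j)^2$. Moving equal masses from two incomparable vertices to their maximum and minimum would preserve the mean and increase this quantity. The support of $Y$ is therefore a chain, so $Y$ has the law of $(1\{\Phi(Z)<p_j\})_j$. This vector thus lies in $P$ almost surely and is a feasible choice in $H_1$. Using (7) and minimizing over $p$ gives $H_1\le H_0$.

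*Necessity.* Suppose that $\gamma(v)=0$. By continuity, equality holds in (8) for every $d$ in the support of $D_v$. The minimizer in $H_0(d)$ is unique because $\psi$ is strictly concave. By (7), every choice $p^*$ must then agree almost surely with one and the same nonincreasing $0$–$1$ function of $Z$.

The support of $D_v$ is a subspace, and together with $s$ it spans $\mathbb R^G$ because $\Sigma_G$ is nonsingular. So the following holds on *every* line parallel to $s$: outside a null set of points $b$, the minimizer of $\langle b,\cdot\rangle$ over $P$ is unique, is a $0$–$1$ vector, and is nonincreasing along the line.

Each vertex is the unique minimizer for an open set of $b$, so each vertex is a $0$–$1$ vector.

Next, take an edge $[p,p']$ and a point $b$ whose minimizers are exactly that edge. Near $b$, all minimizers lie in the edge. If $\langle s,p-p'\rangle=0$, the tie persists on an interval of the line through $b$, contradicting uniqueness. Otherwise $p$ is the minimizer on one side of $b$ and $p'$ on the other. Adjacent vertices are therefore comparable.

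Finally, let $p,p'$ be any two vertices. Consider the face of $P$ on which all coordinates outside the union of their supports vanish, and maximize the coordinate sum over it. The maximizer is a single vertex, since adjacent vertices have different sums. It can be reached from each of $p$ and $p'$ along edges of the face that increase the sum, and each such step is a coordinatewise increase. It therefore dominates both vertices, and so equals $p\vee p'$. Replacing every coordinate $p_j$ by $1-p_j$ gives the same conclusion for $p\wedge p'$. ∎

**Proof of Corollary 3.1.** The first claim follows from Theorem 3.2 and (5).

In the remaining case, every class in $G$ has $c_j(\mu)=0$, so it uses only resources with $\mu_l=0$. By strict complementarity and uniqueness of $\mu$, some $X\in\mathcal X$ leaves slack on all these resources and has $X_j<\lambda_j$ for all $j\notin G$. For small $\epsilon>0$, the limits $\lfloor k(\lambda_j+\epsilon)\rfloor$ for $j\in G$ and $\lfloor kX_j\rfloor$ for $j\notin G$ are jointly feasible. Since $\beta_k$ is bounded in $L^2$ and $E\beta_k\to0$, they earn $kV+o(\sqrt k)$ in expectation. Here $B(0)=0$, so Lemma 3.1(b) completes the proof. ∎

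## 4. An asymptotically optimal clock-free policy

### 4.1. Policy description

Fix $\delta\in(0,1]$ and put $h=k^{3/4}$. The policy has three elements. The first is the thinning rule of [14].

**(i) Thinning.** Choose $X\in\mathcal X$, with $\sum_jX_j=S$ in the sales-based case. Accept each class $j$ request with probability $X_j/\lambda_j$, provided that it fits.

**(ii) Counter and trigger.** Maintain an estimate $\hat t$ of the time.

* In the sales-based case, let $\hat t=\sum_jz_j/S$ and $v=1/S$.
* In the request-based case, let $v=v_1$ and $\hat t=\sum_jw_j\Lambda_j$, where $w_j=v_1\lambda_j/\sigma_j^2$. If some $\sigma_j=0$, use $\hat t=\Lambda_j/\lambda_j$ for that class instead.

Thinning ends at the first time $\tau$ at which $\hat t\ge k-h$.

**(iii) Reoptimization and booking limits.** At time $\tau$, compute
$$d_k=\frac{z(\tau)-(k-h)X}{\sqrt k}.$$
Round each coordinate up to an odd multiple of $\delta/2$, obtaining $\bar d_k$. For a grid point $a$, define
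$$x_k(a)=kC-A\big((k-h)X+\sqrt k\,a\big).$$
Then $x_k(\bar d_k)$ is at most the remaining capacity. If it has a negative entry, close all classes. Otherwise, with $a=\bar d_k$, solve

$$W_k(a)=\max\Big\{\sum_jr_jE\min\big(y_j,\ \lambda_j(h+\sqrt{kv}\,Z)\big):\ Ay\le x_k(a),\ y\ge0\Big\}.\tag{9}$$

Let $y^k(a)$ be a fixed optimal solution. From then on, accept up to $\lfloor y_j^k(\bar d_k)\rfloor$ further requests of class $j$.

Program (9) is the probabilistic booking limit model of §2.3.1, with all demand uncertainty attributed to the unknown remaining time. The rounding allows us to avoid any continuity assumption on its solution.

### 4.2. Asymptotic properties of the policy

Let $z^\circ$ be the sales process that thinning would produce with unlimited capacity and no trigger. In the analysis, $\hat t$ denotes the counter in that system. The actual system agrees with it until the trigger fires or a thinned request fails to fit.

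We use only the following properties of the counter.

* **(C1)** It is nondecreasing, with bounded jumps.
* **(C2)** The processes $\Lambda(t)-t\lambda$, $z^\circ(t)-tX$, and $\hat t(t)-t$ satisfy a joint FCLT with a driftless Brownian limit. If $\Xi_k$ is one plus the sum of their supremum norms on $[0,k]$, then $\Xi_k/\sqrt k$ is bounded in $L^2$.
* **(C3)** Let $(\beta_k,\zeta_k,\chi_k)$ be their values at time $k$, divided by $\sqrt k$. The limit $(\beta,\zeta,\chi)$ satisfies $\operatorname{Var}\chi=v$ and $\operatorname{Cov}(\zeta_j,\chi)=vX_j$.

For the counters of §4.1, (C1) is clear. Property (C2) follows from §2.1, together with Donsker's theorem and Doob's inequality for the thinning variables.

We check (C3) in the two cases. In the sales-based Poisson case, the $\zeta_j$ are independent with variances $X_j$, and $\chi=\sum_j\zeta_j/S$. In the request-based case, $\chi=w\cdot\beta$, where $w\cdot\lambda=1$ and $\Sigma w=v\lambda$. Moreover, $\zeta_j$ is $(X_j/\lambda_j)\beta_j$ plus noise independent of $\beta$. In both cases (C3) follows.

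**Theorem 4.1.** *If the counter satisfies (C1)–(C3), then $v$ is admissible and the policy satisfies*
$$\limsup_{k\to\infty}\frac{E[\bar R^k-R^k]}{\sqrt k}\le\gamma(v)+\kappa\delta,$$
*where $\kappa$ does not depend on $\delta$.*

Since $\delta$ is arbitrary, this completes the proofs of Theorems 3.1 and 3.2.

**Proof.** *Step 1: The state at the trigger.* Let $\mathcal E_k=\{\Xi_k\le\kappa_0h\}$, with $\kappa_0>0$ sufficiently small. Then $\Pr(\mathcal E_k)\to1$. On $\mathcal E_k$, the counter reaches $k-h$ within $\Xi_k$ of time $k-h$. At that time,
$$Az^\circ\le(k-h)C+\kappa\Xi_k\mathbf 1\le kC-hC/2.$$
Thus $\tau<k$, capacity does not interfere before $\tau$, and $x_k(\bar d_k)>0$ for large $k$. If requests are simultaneous, counts at $\tau$ stop at the triggering request, which changes them by a bounded amount. Off $\mathcal E_k$, set $d_k=0$ for the purposes of the analysis.

Since $\tau/k\to1$ in probability and the limit in (C2) is continuous,
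$$\hat t(\tau)-\tau=\sqrt k\,\chi_k+o_P(\sqrt k).$$
By (C1), $\hat t(\tau)=k-h+O(1)$. Writing $N=\Lambda(k)-\Lambda(\tau)$, we obtain

$$d_k=\zeta_k-X\chi_k+o_P(1),\qquad N=\lambda(h+\sqrt k\,\chi_k)+o_P(\sqrt k).\tag{10}$$

By (C3), the normal vector $d=\zeta-X\chi$ is independent of $\chi$. For $j\in G$ we have $X_j=\lambda_j$ and $\zeta_j=\beta_j$. Hence $v$ is admissible and $d_G$ has the law of $D_v$. If $X_j=0$, then $d_j=0$. By (2), therefore,

$$(r-c(\mu))\cdot d=g_G(\mu)\cdot d_G\qquad(\mu\in M).\tag{11}$$

No coordinate of $d$ has an atom at an odd multiple of $\delta/2$. It follows that $(\bar d_k,\chi_k)\Rightarrow(\bar d,\chi)$, where $\bar d$ is the rounded $d$ and is independent of $\chi$.

*Step 2: Uniform integrability.* We claim that, for large $k$,

$$R^k\ge kV-\kappa(\Xi_k+\sqrt k).\tag{12}$$

On $\mathcal E_k$,

$$R^k=(k-h)V+\sqrt k\,r\cdot d_k+\sum_jr_j\min\big(\lfloor y_j^k(\bar d_k)\rfloor,N_j\big),\tag{13}$$

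and both $\sqrt k|d_k|$ and $|N-h\lambda|$ are at most $\kappa\Xi_k$. For a large enough constant $\kappa_1$, the vector $(h-\kappa_1(\Xi_k+\sqrt k))^+X$ is feasible in (9). Uniformly in $y$, the objective of (9) is within $\kappa\sqrt k$ of $\sum_jr_j\min(y_j,h\lambda_j)$. The last sum in (13) is therefore at least $hV-\kappa(\Xi_k+\sqrt k)$, which gives (12).

Off $\mathcal E_k$, neither the trigger nor capacity intervenes before time $(k-h-\kappa_1\Xi_k)^+$, if $\kappa_1$ is large enough. The revenue earned by then is at least $kV-\kappa(h+\Xi_k)$. Since $h<\Xi_k/\kappa_0$ here, (12) holds again.

Together with $R^k\le\bar R^k$ and Lemma 3.1(b), this shows that $Y_k=(R^k-kV)/\sqrt k$ is bounded in $L^2$.

*Step 3: The value of the re-solve.* Fix a grid point $a$, and let $H=h+\sqrt{kv}Z$. For large $k$ we have $x_k(a)>0$, so Lagrangian duality gives

$$W_k(a)=\inf_{\mu\ge0}\Big\{\mu\cdot x_k(a)+\sum_j\sup_{y\ge0}\big[r_jE\min(y,\lambda_jH)-c_j(\mu)y\big]\Big\}.$$

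We claim that the $j$th supremum is at least

$$h\lambda_jg_j(\mu)-\sqrt{kv}\,\lambda_jr_j\psi(c_j(\mu)/r_j)-r_j\lambda_jEH^-.$$

If $c_j(\mu)>r_j$, take $y=0$. Otherwise use (3), noting that the bracket is nonpositive for $y<0$ and equals $-r_j\lambda_jEH^-$ at $y=0$.

Now $EH^-\to0$ and $x_k(a)\ge hC-\sqrt kAa$. Thus

$$
\begin{aligned}
q_k(a)&:=r\cdot a+\frac{W_k(a)-hV}{\sqrt k}\\
&\ge\inf_{\mu\ge0}\Big\{\frac h{\sqrt k}(f(\mu)-V)+(r-c(\mu))\cdot a-\sqrt v\,\Psi(\mu)\Big\}-o(1).
\end{aligned}
$$

By Lemma 3.1(a),

$$\liminf_kq_k(a)\ge q(a):=\min_{\mu\in M}\big\{(r-c(\mu))\cdot a-\sqrt v\,\Psi(\mu)\big\}.\tag{14}$$

*Step 4: Taking expectations.* For real $t$, define

$$Q_k(a,t)=r\cdot a+\frac1{\sqrt k}\Big[\sum_jr_j\min\big(y_j^k(a),\lambda_j(h+\sqrt k\,t)\big)-hV\Big].$$

By (10) and (13), on $\mathcal E_k$,
$$Y_k\ge Q_k(\bar d_k,\chi_k)-\kappa\delta-o_P(1).$$
The last error is bounded by $\kappa\Xi_k/\sqrt k$, so it tends to zero in $L^1$.

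For fixed $a$, the functions $Q_k(a,\cdot)-q_k(a)$ have the common Lipschitz constant $r\cdot\lambda$, and each has mean zero under the law of $\chi$. They are therefore equicontinuous and bounded by $\kappa(1+|t|)$. The joint convergence and independence in Step 1, with the uniform integrability of $\chi_k$, give

$$E\big[Q_k(a,\chi_k)-q_k(a);\ \mathcal E_k,\ \bar d_k=a\big]\to0.$$

Sum over a finite set $\mathcal A$ of grid points and use (14). On the remaining event, apply the Cauchy–Schwarz inequality and Step 2. We obtain

$$\liminf_kEY_k\ge E[q(\bar d);\ \bar d\in\mathcal A]-\kappa\delta-\kappa\Pr(\bar d\notin\mathcal A)^{1/2}.$$

Let $\mathcal A$ increase to the whole grid. The function $q$ is Lipschitz, and $Eq(d)=B(v)$ by (11). Hence $\liminf_kEY_k\ge B(v)-\kappa\delta$. Lemma 3.1(b) completes the proof. ∎

A true clock, $\hat t(t)=t$, satisfies (C1)–(C3) with $v=0$. A single alarm at time $k-h$ therefore removes the whole $\sqrt k$ term as $\delta\downarrow0$. This agrees with the open-loop heuristic at the end of §4 of [14].

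## 5. Numerical examples

The figures in this section are evaluations of limiting constants, not simulation results.

### 5.1. One resource and two classes

Take the example of [14, §3.2] with Poisson arrivals. Each request uses one unit, $r_1>r_2$, and $\lambda_1<C<\lambda_1+\lambda_2$. The unique bid price is $r_2$, and $S=C$. Put $\ell=r_1\psi(r_2/r_1)\sqrt{\lambda_1}$.

Among policies that accept class 2 in order of arrival up to a fixed limit $m$, the best constant is $\ell$. To see this, fix a small $\epsilon>0$. A limit above $k(C-\lambda_1+\epsilon)$ loses revenue of order $k$. Any smaller limit is filled except with exponentially small probability, and the revenue is then at most
$$r_2m+r_1\min(\Lambda_1(k),kC-m).$$
The central limit theorem and (3) give the constant $\ell$, which nesting with Littlewood's rule attains.

By Theorem 3.1, the best sales-based and request-based constants are, respectively,

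$$\ell\sqrt{\lambda_1/C}\qquad\text{and}\qquad\ell\sqrt{\lambda_1/(\lambda_1+\lambda_2)}.$$

If high-fare demand fills a quarter of the capacity, sales information alone halves the asymptotic gap of the best booking limit. The improvement factor is unbounded as $\lambda_1/C\to0$.

### 5.2. A three-resource network

Consider the eleven-class Poisson instance in Table 1 of [14]. One optimal fluid solution is
$$X=(40,30,30,30,25,21,0,5,0,19,16).$$
Complementary slackness shows that $\mu=(90,90,0)$ is the unique dual solution. Only the four classes with fare $130$ contribute to $\Psi$. Their rates total $55$ on resource 1 and $51$ on resource 2. Thus $\Psi=130\cdot106\,\psi(9/13)\approx4846$. Also $S=216$ and $\sum_j\lambda_j=294$.

| Policy | Limit of gap$/\sqrt k$ | Value |
|---|---|---|
| Partitioned limits $kX$ | $\sum_{j\in G}r_j\sqrt{\lambda_j/(2\pi)}$ | 1145 |
| Nested limits, with Littlewood's rule on resources 1 and 2 | $130\,\psi(9/13)(\sqrt{55}+\sqrt{51})$ | 665 |
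| Best sales-based policy | $\Psi/\sqrt{216}$ | 330 |
| Best request-based policy | $\Psi/\sqrt{294}$ | 283 |
| Best policy with a clock | $0$ | 0 |

### 5.3. Limitation of the lower bound

The order of requests can itself serve as a clock. If any one class has deterministic interarrival times, then $v_1=0$, and Theorem 3.2 gives a request-based gap of $o(\sqrt k)$ in every network. This extends the exceptional case noted in [14].

The same can happen when all variances are positive. Let the interarrival times of class 1 be uniform on $\{1,10\}$, and let those of class 2 be uniform on $\{1,2\}$. A short class 1 interval contains at most two class 2 requests, and a long one contains at least four. The order therefore reveals the exact time of every class 1 request. The latest such time is a counter with $v=0$, so Theorem 4.1 gives $\mathrm{Gap}^k_{\rm req}=o(\sqrt k)$.

Thus positive variances cannot replace Assumption 3.1, and the optimal constant is not in general determined by means and variances. We have not determined it for smooth laws other than gamma, where the bounds of Theorem 3.2 may differ, or for sales-based policies with non-Poisson arrivals.

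## Appendix

**Proof of Lemma 3.1.** (a) The infimum is at most $\min_Mu$. Since $f(\mu)\ge\mu\cdot C$ and $C>0$, for large $k$ it is attained at points $\mu_k$ in a fixed bounded set. Then $t_k(f(\mu_k)-V)$ is bounded, so every limit point of $\mu_k$ lies in $M$. The infimum is at least $u(\mu_k)$, and the claim follows by continuity.

(b) By duality, $(\bar R^k-kV)/\sqrt k=F_k(\beta_k)$, where
$$F_k(b)=\min_{\mu\ge0}\big\{\sqrt k(f(\mu)-V)+g(\mu)\cdot b\big\}.$$
These functions vanish at zero, and they are uniformly Lipschitz because $0\le g_j\le r_j$. By (a), they converge pointwise to $\min_{\mu\in M}g_G(\mu)\cdot b_G$. Since $\beta_k\Rightarrow N(0,\Sigma)$ and is bounded in $L^2$, the expectations converge to $B(0)$. ∎

**Proof of Lemma 3.2.** We adapt the characteristic function proof of the convolution theorem, which is due to Bickel; see [5, §2.3]. Let $P_{k,\theta}$ be the law of $(U,e^{\theta/\sqrt k}\xi)$. We use two standard facts.

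First, a location family with an absolutely continuous density and finite Fisher information is locally asymptotically normal [11, §12.2]. Applied to the logarithms of the members of $\xi$, this gives statistics $\Delta_k$ such that, under $P_{k,0}$ and for each real $\theta$,

$$\log\frac{dP_{k,\theta}}{dP_{k,0}}=\theta\Delta_k-\tfrac12\theta^2I+o_P(1),\qquad\Delta_k\Rightarrow N(0,I).$$

Second, given this expansion, Le Cam's third lemma [15, Theorem 6.6] states the following. If $(Y_k,\Delta_k)\Rightarrow(Y,\Delta)$ under $P_{k,0}$, then under $P_{k,\theta}$ the law of $Y_k$ converges to the law of $Y$ reweighted by $e^{\theta\Delta-\theta^2I/2}$.

By tightness, choose a subsequence along which $(\eta_k,b_k,\Delta_k)\Rightarrow(\eta,b,\Delta)$. By (i) and (ii), the limit of $(\eta_k,b_k)$ under $P_{k,\theta}$ is $(\eta,b-\theta\lambda_G)$. Therefore, for real vectors $u,s$ and real $\theta$,

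$$Ee^{iu\cdot\eta+is\cdot b+\theta\Delta}=e^{\theta^2I/2-i\theta s\cdot\lambda_G}\,Ee^{iu\cdot\eta+is\cdot b}.$$

Both sides are entire functions of $\theta$, because $\Delta$ is normal. Put $D=b+\lambda_G\Delta/I$ and substitute $\theta=i(t+s\cdot\lambda_G/I)$, with $t$ real. This gives

$$Ee^{iu\cdot\eta+is\cdot D+it\Delta}=e^{-It^2/2}\;e^{(s\cdot\lambda_G)^2/(2I)}\,Ee^{iu\cdot\eta+is\cdot b}.$$

The right side is a function of $t$ times a function of $(u,s)$. Hence $\Delta$ is independent of $(\eta,D)$. Setting $u=0$ and $t=0$ shows that $D$ is centered normal with covariance $\Sigma_G-\lambda_G\lambda_G^\top/I$. Taking $Z=-\Delta/\sqrt I$ completes the proof. ∎
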